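# Memorisation of a Finite Set of Inputs by the SOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a SOM with $N$ neurons whose inputs are drawn independently from $M\ge2$ points of $\mathbb R^d$, with a strictly decreasing neighbourhood of fixed width $W$ and a deterministic gain bounded away from 0 and 1. Conditions are given under which, from every initial state and with probability one, each input acquires a permanent winner whose weight converges to it exponentially fast. For a ring this happens if and only if $N\ge M(W+1)$, in any dimension. For a chain with scalar inputs it happens if and only if $N\ge M(W+1)-W$, and $N\ge M(W+1)-1$ suffices in any dimension. For a rectangular grid with nearest neighbour updating it suffices that two sides have at least $2M-2$ neurons each.

## 1. Introduction

The Self-Organising Map (SOM) of Kohonen [11] is normally used to summarise many data by a few weights. On a finite data set it can also be run with more neurons than data. This paper asks when it then learns the data exactly.

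The neurons $1,\dots,N$ are the vertices of a connected graph $G$ with graph distance $\rho$. Neuron $i$ has a weight $x_i\in\mathbb R^d$, and $\mathbf X=(x_1,\dots,x_N)$. The inputs $\omega(t)$ are independent and identically distributed on a set $S\subset\mathbb R^d$ of $M\ge2$ points, each having positive probability. The *winner* of $a\in S$ is

$$v_a(t)=\arg\min_i|a-x_i(t)|,\tag{1}$$

where the norm is Euclidean and ties go to the smallest index. If $\omega(t)=a$ the update is

$$x_i(t+1)=x_i(t)+\alpha(t)\,h\big(\rho(i,v_a(t))\big)\,(a-x_i(t)).\tag{2}$$

Throughout, the gain is deterministic with $0<\alpha_-\le\alpha(t)\le\alpha_+<1$, and the neighbourhood has a fixed width $W\ge1$, with

$$1=h(0)>h(1)>\dots>h(W)>0,\qquad h(j)=0\quad(j>W).\tag{3}$$

Most rigorous work concerns the ordering of a chain with scalar inputs. For continuous input distributions this was proved by Cottrell and Fort [3] and extended in [2], [10], [13]. Flanagan [6], [7], [8] gave sufficient conditions which allow a finite $S$. With a constant gain and an input density, the ordered two-neighbour chain converges in distribution (see the survey [4]). For a finite $S$ the algorithm is locally a gradient descent on a potential with singularities [4, Section 6], and Lin and Si [12] studied its convergence by the Robbins–Monro method, in which the gain tends to zero. Rings trained on a finite set of cities are a well known heuristic for the travelling salesman problem [1], [9].

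The starting point here is an example in [7], with $M=2$, $W=1$ and $N=7$, in which the weights never become ordered. That example has a further property. The two winners never change and neither is in the neighbourhood of the other, so their weights converge to the two inputs although the gain does not tend to zero. Is this an accident of the initial state, or must every large enough map end in this way? How large is large enough?

In what follows the threshold is found exactly for rings in any input dimension and for chains with scalar inputs. For other chains it is found to within $W-1$ neurons, and a sufficient size is found for grids with $W=1$. We know of no earlier result of this kind. The method of exhibiting one favourable input sequence goes back to [3], and long runs of inputs from one place are used in [6], [7], [8].

## 2. Conditions on the Winners

Put $L=W+1$ and $B(v)=\{i:\rho(i,v)\le W\}$. A family of neurons is *separated* if their mutual distances are at least $L$. The *memorisation time* $\tau$ is the first time at which the $M$ winners are separated and after which none of them ever changes. After time $\tau$ the weight of $v_a$ is moved only by $a$. Hence, almost surely on $\{\tau<\infty\}$, the quantisation error

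$$Q(t)=\max_{a\in S}\min_i|a-x_i(t)|$$

tends to zero exponentially fast.

Let $\Delta$ be the least distance between two inputs. Let $K$ be a compact convex set, of diameter $D$, containing $S$ and the initial weights, and so all later weights. Put $\phi=\min_{j\le W}(h(j)-h(j+1))$ and $\lambda=1-\alpha_-\phi$.

A *burst* of $a$ of length $n$ is a run of $n$ presentations of $a$. By (3) the winner of $a$ does not change during it. This winner is the *centre* of the burst, and the neurons of $B(v_a)$ are said to be *moved*. If the gains are $\alpha_1,\dots,\alpha_n$, the new weights satisfy

$$x_i'-a=r_{\rho(i,v_a)}(x_i-a),\qquad r_j=\prod_{s=1}^n(1-\alpha_sh(j)),\tag{4}$$

where

$$(1-\alpha_+)^n\le r_j\le\lambda^nr_{j'}\qquad(j\le W,\ j<j').\tag{5}$$

In particular every moved weight ends within $D\lambda^n$ of $a$. This gives a necessary condition.

**Proposition 1.** *If $G$ has no $M$ separated neurons, then $\limsup_tQ(t)\ge\Delta$ almost surely, for every $\mathbf X(0)$. This applies to a ring with $N<M(W+1)$ and to a chain with $N<M(W+1)-W$.*

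*Proof.* The sequence made of one burst of length $n$ of each input almost surely occurs infinitely often. Its centres are not separated, so some input $a$ starts its burst with a winner moved by an earlier burst of the sequence. That weight is within $D\lambda^n$ of an input other than $a$, so $Q\ge\Delta-D\lambda^n$. Let $n\to\infty$. ∎

The condition is not sufficient on a general graph. Take two adjacent neurons, join any number of further neurons to both of them, and let $W=1$ and $S=\{0,1\}$. If the weights lie in $(0,1)$ and the first two are strictly the smallest and the largest, they remain so. The two winners are then adjacent for ever.

A sufficient condition is stated in terms of a larger set of transitions, which allows for all gains and ties. A *state* is a vector $\mathbf X\in K^N$ together with a choice of a nearest neuron $v_a$ for each $a\in S$. The states form a compact set $\Gamma$. An *outcome* of a burst of $a$ is any state $(\mathbf X',v')$ such that:

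- (4) holds for some gains in $[\alpha_-,\alpha_+]$, and $v'_a=v_a$;
- for $b\ne a$, $v'_b=v_b$ unless one of $v_b,v'_b$ lies in $B(v_a)$.

For each burst this is a closed relation on $\Gamma$, and it includes the transition made by the SOM.

Write $\eta_a=|x_{v_a}-a|$. A set $A\subset S$ is *settled* if its winners are separated and $\eta_a<\Delta/4$ for all $a\in A$. These winners are its *sites*. The states in which $S$ is settled form a relatively open set $F\subset\Gamma$. A *trap* is a non-empty subset of $\Gamma\setminus F$ such that, from each of its states, every burst has an outcome in the subset. The sufficient condition is that no trap exists.

Finally, fix $\epsilon_0\in(0,\Delta/4]$ such that $2\epsilon_0$ is less than every non-zero difference between two of the distances $|a-b|$, $a,b\in S$. Fix $n_0$ with $D\lambda^{n_0}<\epsilon_0$ and put $\beta=(1-\alpha_+)^{n_0}$. A burst is *long* if its length is at least $n_0$. It leaves the moved weights more than $3\Delta/4$ from every other input, so

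$$\text{a long burst of }a\text{ changes neither }v_b\text{ nor }\eta_b\text{ if }\eta_b<\Delta/4\text{ and }v_b\notin B(v_a).\tag{6}$$

## 3. A Proof of Memorisation

**Theorem 1.** *Under the assumptions of Section 1, suppose that one of the following holds.*

*(a) $G$ is a ring and $N\ge M(W+1)$.*

*(b) $G$ is a chain and $N\ge M(W+1)-1$.*

*(c) $G$ is a chain, $d=1$ and $N\ge M(W+1)-W$.*

*(d) $W=1$ and $G$ is a rectangular grid, that is a Cartesian product of chains, two of which have at least $2M-2$ neurons each.*

*Then there are $C<\infty$ and $\theta<1$ such that*

$$\mathbb P(\tau>t)\le C\theta^t\qquad\text{for all }t\text{ and all }\mathbf X(0)\in K^N.\tag{7}$$

By Proposition 1 the bounds in (a) and (c) are sharp for every $S$, as is the bound in (b) when $W=1$. In these cases one neuron makes the difference between an error which vanishes exponentially and an error whose upper limit is at least $\Delta$. The threshold does not depend on the positions or probabilities of the inputs, nor on the gain. For the travelling salesman ring with $W=1$, exactly $2M$ neurons are needed to end with a fixed tour and a weight converging to every city. Nothing is claimed about the length of that tour.

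The proof first shows that (7) holds when there is no trap. It then shows that a largest settled set in a trap could be enlarged, by letting a new input push the others aside.

### 3.1. The probabilistic step

**Lemma 1.** *If there is no trap, there is $T<\infty$ such that, from any weights in $K^N$ at any time, some sequence of at most $T$ inputs takes the SOM into $F$.*

*Proof.* This is the usual construction for reachability games. Let $O_0=F$. Form $O_{m+1}$ by adding to $O_m$ the states from which some burst of length at most $m+1$ has all its outcomes in $O_m$. Each $O_m$ is open, because the outcome relations are closed and $\Gamma$ is compact.

The outcomes of one burst from one state form a compact set. If they all lie in $\bigcup_mO_m$, they therefore lie in a single $O_m$. Thus the complement of the union is a trap unless it is empty. By compactness $\Gamma=O_m$ for some $m$, and $T=m^2$ suffices. ∎

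Entering $F$ is not yet memorisation. A neuron in the neighbourhoods of two winners never comes to rest, and it may land close enough to an input to become its winner.

**Lemma 2.** *If there is no trap, (7) holds.*

*Proof.* Suppose that the SOM is in $F$ with winners $v_a$, and count time from that moment. Let $\mathbf Y(t)$ follow (2) with the same inputs but with these winners held fixed. Let $E_t$ be the event that the true winners for $\mathbf Y(t)$ are not the $v_a$.

Cut time into blocks of length $n_0$. Let $\mathbb P_m$ be the law conditioned on each of the first $m$ blocks being a burst. Let $p$ be the least probability of an input and $q=p^{n_0}$. Under $\mathbb P_m$ the blocks are independent, and each is a burst of any given input with probability at least $q$. We claim that

$$\mathbb P_m(E_t)\le C_1\theta_1^t,\qquad\theta_1<1,\tag{8}$$

uniformly in $m$ and in the starting state and time.

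First let $z\in B(v_a)\cap B(v_b)$ with $a\ne b$. We use the standard argument for the Hölder continuity of self-similar measures (see for example [5]). Put $H_l(r)=\sup_w\mathbb P_m(|Y_z(ln_0)-w|\le r)$. A given ball of radius $r\le\Delta/4$ cannot be reached both by a burst of $a$ and by a burst of $b$. Each block acts on $Y_z$ as a similarity of ratio at least $\beta$. Hence $H_{l+1}(r)\le(1-q)H_l(r/\beta)$. Put $l=\lfloor t/n_0\rfloor$. Conditioning on the last, incomplete block and iterating gives

$$\mathbb P_m\big(|Y_z(t)-w|\le\beta^s\Delta/4\big)\le(1-q)^s\qquad(0\le s\le l).\tag{9}$$

Let $l\ge1$. By Hoeffding's inequality, outside an event of probability $Me^{-q^2l/2}$, each input has at least $ql/2$ bursts among the first $l$ blocks. Then for every $c\in S$,

$$|Y_{v_c}(t)-c|\le\beta^{\lfloor\gamma l\rfloor}\Delta/4,\qquad\gamma=\frac{q\log(1-\alpha_-)}{2\log(1-\alpha_+)}\in(0,1).$$

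Suppose that in addition $z\ne v_c$ is the winner of $c$ for $\mathbf Y(t)$. The neuron $z$ lies in some $B(v_b)$ with $b\neq c$, since otherwise its distance from $c$ has shrunk no faster than that of $v_c$. It also lies in a second ball, since otherwise it has stayed within $\Delta/4$ of $b$ since the first burst of $b$. So (9) applies, and

$$\mathbb P_m(E_t)\le Me^{-q^2l/2}+MN(1-q)^{\lfloor\gamma l\rfloor}.$$

This proves (8).

Fix $m$ with $\sum_{t\ge mn_0}C_1\theta_1^t\le1/2$. Under $\mathbb P_m$, (6) shows that $\mathbf X=\mathbf Y$ up to time $mn_0$. They continue to agree up to the first later $t$ at which $E_t$ occurs.

Now start from any state. A *trial* asks for the sequence of Lemma 1, then $m$ bursts of length $n_0$, and then no further change of winner. It fails as soon as one of these requirements is violated, and a new trial then begins. Given the past, a trial never fails with probability at least $\delta=p^Tq^m/2$. By (8), it fails after exactly $t$ steps with probability at most $C_2\theta_1^t$.

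For $\xi>1$ close enough to 1, the conditional expectation of $\xi^{\text{duration}}\mathbf 1_{\text{failure}}$ is therefore at most $1-\delta/2$. Since $\tau$ is at most $T+mn_0$ plus the total duration of the failed trials, $\mathbb E\,\xi^\tau\le2\xi^{T+mn_0}/\delta$. This gives (7). ∎

### 3.2. The states of a trap

Assume from now on that a trap exists. Call a neuron *pinned* if its weight belongs to $S$. By (4) a long burst pins no new neuron. We keep only those states of the trap which have the fewest pinned neurons. All bursts below are long, and making a burst means passing to an outcome in the trap. This outcome is again one of the states kept, so no neuron is ever unpinned. Consequently

$$B(v_b)\text{ contains no neuron whose weight is an input other than }b.\tag{10}$$

In particular $v_a\in B(v_b)$ with $a\ne b$ implies $\eta_a>0$. Bursts do not alter whether $\eta_a=0$.

A long burst of $a$ is *full* if $\eta_a=0$ or $D\lambda^n<\eta_a$. If $\eta_a>0$, then (5) shows that after a full burst

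$$|x_i-a|<|x_{i'}-a|\quad\text{whenever }i\in B(v_a)\text{ and }\rho(i,v_a)<\rho(i',v_a).\tag{11}$$

By (6), bursts of members of a settled set $A$ leave it settled with the same sites. A burst *at* a site means a burst of its input. Call $A$ *prepared* if the state has been reached by a sequence of full bursts centred at its sites, in which every $a\in A$ occurs and the last burst of $a$ is the last one centred at its site.

A neuron is then *owned* by the site, and by the input, which moved it last in this sequence. It is *free* if it was not moved. Ownership depends only on the order of the last bursts, and an owned weight is within $\epsilon_0$ of its owner.

**Lemma 3.** *Let $A$ be prepared and let $b\in A$ have site $p$. Make any further bursts of inputs other than $b$. If some neurons owned by $p$ have not been moved by them, then $\eta_b<\Delta/4$, and $v_b$ is one of these neurons at least graph distance from $p$.*

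*Proof.* If $p$ has not been moved, use (6). Otherwise $\eta_b>0$ by (10), so (11) held after the last burst of $b$. Every weight moved since then is more than $3\Delta/4$ from $b$, and the others still satisfy (11). ∎

Let $k$ be the largest size of a settled set in any of the states kept, so that $1\le k<M$. Let $\mathcal P$ be the family of site sets of settled sets of size $k$.

Suppose that such a set $A$ is prepared and $c\notin A$. The winner of $c$ is not free, since otherwise a burst of $c$ would settle $A\cup\{c\}$. By the choice of $\epsilon_0$, its owner is a member of $A$ nearest to $c$. The next lemma adapts the order of preparation to this owner, even when several members are equally near.

**Lemma 4.** *Let $P=\{p_1,\dots,p_k\}\in\mathcal P$, numbered in any way. For each $j$ fix an ordering $\sigma_j$ of $p_1,\dots,p_j$, and call the order $p_k,\dots,p_{j+1},\sigma_j$ schedule $j$. Suppose that, for every $j$, the site $p_j$ owns a neuron other than itself under schedule $j$. Then for some $j$ there is a settled set with sites $P$, prepared with its last bursts in the order of schedule $j$, and an input outside it whose winner $u\ne p_j$ is owned by $p_j$.*

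*Proof.* Choose a state, a settled set $A$ with sites $P$, and $c\notin A$, so that $R=\min_{a\in A}|a-c|$ is least. Take $0<\epsilon\le\epsilon_0$ with $2\epsilon<(1-\lambda)\beta\Delta$. Unless stated otherwise, bursts in this proof are full and have $D\lambda^n<\epsilon$. Make bursts at $p_k,\dots,p_1$, and let $E$ be the closed ball of radius $R$ about $c$.

*Case 1: some owned, unpinned neuron has its weight in $E$.* Let $j$ be the largest index for which $p_j$ owns such a neuron $z$, and let $a$ be the input at $p_j$. Then $|a-c|=R$, and $z\notin B(p_l)$ for $l<j$. Fix a length which makes a burst of $a$ full. By (5) and the strict convexity of $E$, there is $\mu>0$ such that every outcome of this burst puts $x_z$ within $R-\mu$ of $c$.

Carry out $\sigma_j$ with this length for $a$, and with $D\lambda^n<\mu$ for the other bursts. Weights owned by $p_l$ are now more than $R-\mu$ from $c$ if $l<j$, and at least $R$ from $c$ if $l>j$. So $v_c$ is owned by $p_j$.

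*Case 2: there is no such neuron.* All owned, unpinned weights are more than $R+\mu$ from $c$, for some $\mu>0$. Let $j$ be the least index whose input $a$ has $|a-c|=R$. Carry out $\sigma_j$ with $D\lambda^n<\mu$. Now $|x_{p_j}-c|<R+\mu$, and $v_c$ is not pinned at its owner, by (10). So $v_c$ is not owned by any $p_l$ with $l>j$. The inputs at $p_l$ with $l<j$ are not nearest to $c$. Again $v_c$ is owned by $p_j$.

In either case we are done unless $v_c=p_j$. Then $\eta_c>3\Delta/4$, so a burst of $c$ of length $n_0$ is full. Make it, and repeat the bursts which follow $p_j$ in $\sigma_j$. The set $A^*=(A\setminus\{a\})\cup\{c\}$ has sites $P$ and is prepared in the order of schedule $j$.

By the minimality of $R$, all members of $A^*$ are at least $R$ from $a$. So weights owned by sites other than $p_j$ are more than $R-\epsilon$ from $a$. A neuron $i$ owned by $p_j$ had its weight within $\epsilon$ of $a$ before the burst of $c$. Its distance from $a$ is now within $\epsilon$ of $(1-r_{\rho(i,p_j)})R$, where the $r$'s are the factors of that burst. For $i\ne p_j$, (5) gives

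$$(r_{\rho(i,p_j)}-r_0)R\ge(1-\lambda)\beta\Delta>2\epsilon.$$

Such an $i$ exists by hypothesis, and its weight is nearer to $a$ than that of $p_j$ or of any neuron owned by another site. Thus $A^*$ and $a$ have the required property. ∎

### 3.3. The grid

Assume (d) and take $P\in\mathcal P$. Join two sites if their distance is 2, and call the connected classes clusters. Sites in different clusters have disjoint balls.

Each coordinate varies by at most $2(k-1)\le2M-4$ on a cluster. So in each of the two long directions the cluster misses one of the two opposite faces of the grid. Hence it has perpendicular signed coordinate vectors $e,f$ such that $p+e$ and $p+f$ are neurons for all its sites $p$.

Number $P$ so that within each cluster the pair $(\langle p,e-f\rangle,\langle p,f\rangle)$ is lexicographically non-decreasing. Choose $\sigma_j$ so that within each cluster $\langle p,f\rangle$ is non-increasing. Any other site adjacent to $p_l+e$ has a larger number than $p_l$. Any other site adjacent to $p_l+f$ has a larger value of $\langle\cdot,f\rangle$. Under schedule $j$, therefore, $p_l$ owns $p_l+e$ if $l\ge j$, and owns $p_l+f$ if $l\le j$.

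Apply Lemma 4. Since $p_j$ owns two of its neighbours, every site owns a neighbour other than $u$. Colour the grid as a chessboard with $u$ black, and make a burst of the new input. Then, as long as some member of the settled set has had its old site moved and has not yet had a new burst, make a burst of it.

By induction all these bursts have distinct black centres, none of them an old site. Indeed, a burst with a black centre moves no other black neuron. So an old site which has been moved is white, and its neighbours are black. Those which it owns, apart from $u$, have not been centres and so have not been moved. By Lemma 3 the winner of its input is one of them.

At the end the new centres are separated, being distinct and black, and the unmoved old sites lie outside their balls. By (6), $k+1$ inputs are settled. This contradiction proves (d).

### 3.4. The ring

For a ring or a chain, number the sites $p_1<\dots<p_k$ and take $\sigma_j=(p_1,\dots,p_j)$. On the ring, neurons are represented by integers modulo $N$, with $p_k<p_1+N$ and $|u-p_j|\le W$. The site $p_j$ comes last in schedule $j$ and owns its whole ball, so Lemma 4 applies. A site owns the neurons of its ball on one side if its burst is later than that of the next site on that side, or if the two balls do not overlap there.

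Let $i$ be the number of sites below $u$, and put

$$p_l'=\begin{cases}\min\{p_l,\ u-(i+1-l)L\},&l\le i,\\ \max\{p_l,\ u+(l-i)L\},&l>i.\end{cases}\tag{12}$$

Then $|p_l'-p_l|\le W$, and the integers $p'_l$ and $u$ are at least $L$ apart. If a site is displaced, meaning $p'_l\ne p_l$, then so are all sites between it and $u$.

**Lemma 5.** *Let a prepared set have sites $p_1<\dots<p_k$, and let the winner $u$ of a further input not be a site. Omit $p_1$ if desired when $p_1<u$, or $p_k$ when $p_k>u$. Suppose that $u$ and the remaining $p_l'$ are separated neurons, and that each remaining $p_l$ owns $p_l'$. Then bursts can be made which settle the further input at $u$ and the input of each remaining $p_l$ at $p'_l$.*

*Proof.* Make a burst of the further input, and then of the displaced inputs, working outwards from $u$. Consider the turn of a displaced $p_l<u$. There has been a burst centred at $p_l'+L$, which moved all neurons of $B(p_l)$ above $p'_l$. The neuron $p_l'$ has not been moved, by separation. By Lemma 3 it is the winner. The other side is symmetric, and (6) completes the proof. ∎

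Assume (a), so that $N\ge(k+1)L$. Choose $P\in\mathcal P$ and its numbering so that the gap $g=p_1+N-p_k$ is as large as possible, and apply Lemma 4.

Suppose that $m$ sites are retained, including $p_j$, and that their span (largest minus smallest) is $s$. Inserting $u$ by (12) moves each end of the list by at most $W$. If both ends move, all gaps in the new list equal $L$. The new span is therefore at most $\max\{s+W,\,mL\}$.

If $g>2W$, the balls of $p_k$ and $p_1$ do not overlap in this gap, and every $p_l$ owns $p_l'$. Retain all sites. The new span is at most $\max\{N-g+W,\,kL\}\le N-L$. So Lemma 5 settles $k+1$ inputs, which is impossible.

If $g\le2W$, then $k\ge2$. Omit $p_k$ if $j<k$, and $p_1$ if $j=k$. Every remaining $p_l$ owns $p'_l$. Now $s\le N-g-L$, so the new span is at most $\max\{N-g-1,\,(k-1)L\}=N-g-1$. Lemma 5 gives a member of $\mathcal P$ with a gap larger than $g$. This contradiction proves (a).

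### 3.5. The chain

In cases (b) and (c), $N\ge kL+1$. Under schedule $j$, with $u\neq p_j$ owned by $p_j$, every $p_l$ owns $p_l'$ provided that $1\le p'_l\le N$. Since $k+1$ inputs cannot be settled, (12) must leave the chain. It does so either by a *left overflow*, $u-iL<1$, or by a *right overflow*, $u+(k-i)L>N$. These exclude each other, and only the outermost site leaves the chain. Omitting it in Lemma 5 gives a new member of $\mathcal P$.

Put $y_l=p_l-(l-1)L$, a non-decreasing sequence. By (12) the new sequence is

$$\max\{y_l,y'\},\quad\text{where }y'=u-(i-1)L\text{ and }y_1<y'\le L,\tag{13}$$

after a left overflow, and

$$\min\{y_l,y'\},\quad\text{where }y'=u-iL\text{ and }2\le N-kL+1\le y'<y_k,\tag{14}$$

after a right overflow. Both reduce $y_k-y_1$ unless it is zero. So $\mathcal P$ contains sets for which all $y_l$ have one value $y$. Call such a set *regular*, with *phase* $y$. An overflow takes it to a regular set of phase $y'$.

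In case (b), $N-kL+1\ge L$. Then both (13) and (14) give $|y'-L|<|y-L|$. This is impossible for the regular set whose phase is nearest to $L$, and (b) is proved.

### 3.6. The chain with scalar inputs

Assume (c). Here the phase could move back and forth, so its direction has to be controlled.

First suppose that $k=1$, and alternate full bursts of two inputs. Each centre lies in the previous ball. By Lemma 3 each ball contains the previous one, since otherwise both inputs would be settled. So the balls eventually equal a fixed interval $B$, whose weights then lie between the two inputs. By (10) and (11), each new centre is a neuron of $B$ farthest from the previous centre. Thus both ends of $B$ have $B$ as their ball, which forces $N\le W+1$, a contradiction.

Let $k\ge2$. A *configuration* is a state with a regular settled set of size $k$ and phase $y\ge2$. Configurations exist by (13) and (14). Write $a_1,\dots,a_k$ for the settled inputs in the order of their sites. A *fold* is an interior local extremum of this sequence. We consider only configurations with the fewest folds. One of these is *good* if

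(i) its phase is the least among them, or

(ii) $y\le L$, and $x_1,\dots,x_{y-1}$ all lie strictly on the side of $a_1$ opposite to $a_2$.

Bursts of the $a_l$ preserve both properties. A good configuration and an input $c$ outside its settled set form an *extremal pair* if the phase is as large as possible and, subject to this, $R=\min_l|a_l-c|$ is as small as possible. For such a pair call $j$ *near* if $|a_j-c|=R$. No $a_l$ then lies strictly between $a_j$ and $c$. The *$c$-side* of $a_j$ is the open half-line from $a_j$ containing $c$.

Two observations apply whenever $c$ is inserted without creating a fold. First, a right overflow is impossible in type (i). Second, a left overflow is impossible if it leaves all weights below the new first site on the $a_1$-side of the new first input. For that input is not a fold of the enlarged sequence, or else omitting $a_1$ would reduce the number of folds. The new configuration would thus be of type (ii), with a larger phase.

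**Step 1.** *If $j$ is near and $a_{j-1}$ is on the $c$-side of $a_j$, the settled set can be prepared with the ownership of schedule $j$ and with $v_c=p_j-W$. The same holds with $a_{j+1}$ and $p_j+W$.*

Make full bursts at $p_k,\dots,p_j$ and then at $p_1,\dots,p_j$. The lengths $n',n$ of the two bursts of $a_j$ can be fixed in advance, because only they change $\eta_{a_j}$, and the first multiplies it by at least $(1-\alpha_+)^{n'}$. Make the other bursts so long that they leave their weights within $(1-\alpha_+)^n\Delta/4$ of their inputs.

Let $r$ be the factor $r_W$ of the last burst. The weight of $p_j-W$ came from within $\Delta/4$ of $a_{j-1}$, so it is now at most $R-3r\Delta/4$ from $c$. Every other owned weight is within $r\Delta/4$ of its owner. For $p_j+W$ this follows from the first burst of $a_j$, and for the rest of $B(p_j)$ it follows from (5). Hence $v_c=p_j-W$. The other statement is symmetric.

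**Step 2.** *In an extremal pair, no near $j\ge2$ has $a_{j-1}$ on the $c$-side of $a_j$.*

Otherwise insert $c$ at $p_j-W=p_{j-1}+1$. No fold is created, as $c$ lies between $a_{j-1}$ and $a_j$. A right overflow would give phase $y+1-L\ge2$, which is impossible in type (ii) as well as in type (i). A left overflow gives phase $y+1\le L$. The neurons $1,\dots,y$ were owned by $a_1$ and are moved only by the new first input, so they end on its $a_1$-side. This is also impossible.

**Step 3.** *In an extremal pair with $1$ near, no neuron $z<p_1$ of $B(p_1)$ has its weight on the $c$-side of $a_1$.*

Suppose that $z$ does. If $a_2$ is also on the $c$-side, the configuration is of type (i). Step 1 inserts $c$ at $p_1+W>L$ without creating a fold. The overflow must be to the right, which is impossible.

If $a_2$ is on the other side, make full bursts at $p_k,\dots,p_1$, fixing the length of the last one first. It leaves $x_z$ at most $R-\mu$ from $c$, for a fixed $\mu>0$. Give the other bursts $D\lambda^n<\mu$, so that $u=v_c$ is owned by $p_1$. The neurons of $B(p_1)$ above $p_1$ have their weights on the side of $a_2$. By (10) and (11), $u$ is the lowest neuron of $B(p_1)$ with weight on the $c$-side.

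Inserting $c$ at $u<p_1$ creates no fold and must give a right overflow, with phase $u\ge2$. This is impossible in type (i). It is also impossible in type (ii), where $u=1$.

**Step 4.** Take an extremal pair and make full bursts at $p_1,\dots,p_k$, which is schedule $k$. The winner $u$ of $c$ is owned by some $p_j$ with $j$ near. By Steps 2 and 3, the neurons of $B(p_j)$ below $p_j$ do not have their weights on the $c$-side. By (10) and (11) they are farther from $c$ than $p_j$ is. If $j<k$, the site $p_j$ owns nothing above itself. So either $j=k$ and $u>p_k$, or $u=p_j$.

If $u>p_k$, inserting $c$ creates no fold, by Step 2, and gives a left overflow. The new first input is $a_2$. Each neuron below its new site was owned by $a_1$, or was owned by $a_2$ with weight on the $a_1$-side. All these weights end on the $a_1$-side of $a_2$, which is impossible.

If $u=p_j$, make a burst of $c$. This replaces $a_j$ by $c$ without changing the phase or the relative order of the settled inputs. The configuration remains good. The only case to check is type (ii) with $j=1$. There Step 3 shows that $c$ lies between $a_1$ and $a_2$, and $x_1,\dots,x_{y-1}$ now lie on the $a_1$-side of $c$.

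Since $|a_j-c|=R$, the new configuration and the input $a_j$ form an extremal pair in which $j$ is near. If $j\ge2$, then $a_{j-1}$ lies on the $a_j$-side of $c$, contrary to Step 2. If $j=1$, the weight of $p_1-1$ lies on the $a_1$-side of $c$, contrary to Step 3.

Thus no trap exists in any of the cases (a) to (d), and Lemma 2 proves Theorem 1. ∎

## 4. Conclusion

With finitely many independent inputs, a strictly decreasing neighbourhood of fixed width and a gain bounded away from 0 and 1, a long enough ring or chain memorises its data from every initial state. For a ring in any input dimension, and for a chain with scalar inputs, it does so exactly when there is room for $M$ winners more than $W$ apart. For a ring this gives the practical rule $N/(W+1)\ge M$.

Three matters are left open. For chains with $d\ge2$, the $W-1$ values of $N$ between the necessary and the sufficient bounds are undecided. For grids only $W=1$ is treated, and the sufficient number of neurons is quadratic in $M$ whereas the necessary number is linear. Finally, the constants in (7) come from a compactness argument, so they give no estimate of how the memorisation time grows with $M$.
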